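# The Optimal Power of Distribution-Free Rank Tests in Growing Dimension, and Efficient Tests That Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exactly distribution-free two-sample tests for multivariate data are usually built by ordering the pooled sample without looking at the labels. The cross-match test, the Hamiltonian path test and optimal transport ranks all work in this way. We determine how powerful such a *rank test* can be, over all orderings and all statistics. For $N$ observations from two normal populations in $\mathbb R^p$ with identity covariance, the smallest detectable squared mean difference has order
$$\max\Big\{\frac{\sqrt p}{N},\ \frac{p}{\sqrt{N(N+p)\log N}}\Big\}$$
for every $p$. When $p\to\infty$ and $p\le N^\gamma$ with $\gamma<1/2$, we find the optimal power exactly. The best efficiency relative to the energy test is $1-N^{-2/p}$ up to $p\approx1.59\log N$, and about $0.90\sqrt{(\log N)/p}$ beyond that point. Tests based on $O(\log N)$ random projections attain the rate, and come arbitrarily close to the optimal efficiency, in $O(Np\log N)$ time.

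## 1 Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent samples from distributions $F$ and $G$ on $\mathbb R^p$, and put $N=2n$. We wish to test
$$\mathcal H_0:F=G\quad\text{v.s.}\quad\mathcal H_1:F\ne G.$$
An ideal test would be fast, its null distribution would not depend on $F$, and it would be as powerful as the energy test [24].

Huang and Huo [17] pursue these goals with random projections. Their statistic is fast, but its null distribution depends on $F$. Later fast kernel tests [7, 12] are likewise calibrated on the data. The cross-match test [21] and the Hamiltonian path test [5] are exactly distribution-free, but geometric graph tests such as cross-match have zero Pitman efficiency [4]. Optimal transport ranks [9, 16] repair this defect. For fixed $p$ they give distribution-free tests that are fully efficient in the normal model [8], at the price of solving an $N\times N$ assignment problem. Constructions for high-dimensional data remain an active subject [15].

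These results concern particular tests. They leave open whether some other ordering could keep the power of the energy test as $p$ grows, and whether a best ordering must be expensive. We answer both questions.

1. We prove a finite-sample bound on the power of every rank test, and match its order for every $p$ (Theorems 4.1 and 4.2). No rank test has positive efficiency when $p/\log N\to\infty$.
2. We find the exact asymptotic power envelope when $p\to\infty$ and $p\le N^\gamma$, $\gamma<1/2$. A bucket sort of quantized random projections approaches it (Theorems 4.4 and 4.5).
3. When $p=O(\log N)$, the optimal transport test with normal scores has efficiency $1-N^{-2/p}$. It is therefore optimal below the threshold $p\approx1.59\log N$ and suboptimal above it (Theorem 4.6).

The power bounds also apply to every statistic computed from a sparse graph on the pooled sample, such as those of [6]. The loss is caused by ignoring the labels: a sequential ordering has an exact null distribution and efficiency close to one (Proposition 4.7).

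The closest earlier lower bounds come from testing under communication constraints, a subject that goes back to [2]. The works [1, 23] find rates for Gaussian signal detection when each observation is compressed separately, and [22] treats correlation testing with an unlimited number of samples. Here the ordering may depend on the whole sample, the sample size is fixed, and we obtain the sharp constant. To our knowledge, the optimal power of rank tests in growing dimension has not been determined before. Random projection for testing means appears in [18].

Section 2 defines the class of tests and recalls the benchmark. Section 3 gives the algorithms and Section 4 states the theorems. Section 5 evaluates the efficiency formulas, Section 6 is a discussion, and Section 7 concludes. All proofs are in Appendix A.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\langle A,A'\rangle=\operatorname{tr}(A^TA')$. The standard normal distribution function is $\Phi$. The level $\alpha\in(0,1/2)$ is fixed and $z_\alpha=\Phi^{-1}(1-\alpha)$. Limits are taken as $N\to\infty$, and $p$ may depend on $N$.

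## 2 Review of Rank Tests and Energy Statistics

List the pooled sample in uniformly random order as the rows $Z_i$ of an $N\times p$ matrix $Z$. Let $\sigma_i=1$ if $Z_i$ is an $X$, and $\sigma_i=-1$ otherwise. Then $\sigma$ is uniform on
$$\mathcal L_N=\Big\{\sigma\in\{\pm1\}^N:\sum_i\sigma_i=0\Big\},$$
and under $\mathcal H_0$ it is independent of $Z$. Let $\omega$ be an independent random seed.

**Definition 2.1.** *A rank test computes a permutation $\pi=\pi(Z,\omega)$, and bases its decision on $(\sigma_{\pi(1)},\dots,\sigma_{\pi(N)})$ and $\omega$.*

Under $\mathcal H_0$ the ordered labels are uniform on $\mathcal L_N$, whatever $F$ is. The cross-match test lists matched pairs consecutively. The Hamiltonian path test lists the points along the path. Optimal transport tests list them by their assigned grid points.

Our power bounds hold for a larger class.

**Definition 2.2.** *A test has budget $B$ if it rejects with probability $\varphi(\sigma,W,\omega)$, where $W=W(Z,\omega)$ takes at most $e^B$ values for each $\omega$.*

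Rank tests have budget $N\log N$. Tests that see the data only through the labels and a $d$-nearest-neighbor graph, or a union of $d$ spanning trees, have budget $dN\log N$. No limit is placed on computation.

We measure power in the model
$$F=\mathcal N(\mu,I_p),\qquad G=\mathcal N(-\mu,I_p).$$
Let $\operatorname{Pow}(\tau)$ be the infimum of the power over $|\mu|=\tau$, and put
$$\Delta_N=\frac{N\tau^2}{\sqrt{2p}}.$$
In our power bounds, level $\alpha$ is required only at $\mu=0$.

The benchmark is the unbiased energy statistic
$$\mathcal E_N=\frac2{n^2}\sum_{i,j}|X_i-Y_j|-\frac1{n(n-1)}\sum_{i\ne j}\big(|X_i-X_j|+|Y_i-Y_j|\big).$$
The following is essentially known [20].

**Proposition 2.3.** *Suppose $p\to\infty$ and $\Delta_N\to\Delta<\infty$. The test that rejects when $N\mathcal E_N/4>z_\alpha$ has limiting size $\alpha$ and limiting power $\Phi(\Delta-z_\alpha)$. No level-$\alpha$ test has a larger limiting value of $\operatorname{Pow}(\tau)$.*

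Accordingly, a test with power $\Phi(c_N\Delta_N-z_\alpha)+o(1)$ is said to have *efficiency* $c_N$. It performs like the energy test with $c_NN$ observations.

## 3 Efficient Computational Methods

Let $y_*=1.2564\ldots$ be the positive root of $e^y=1+2y$. Each test below uses the exact null quantile of its statistic, with randomization at the quantile.

### 3.1 A Fast Rank Test with Nearly Optimal Efficiency

A *balanced quantizer* is a possibly randomized map $q:\mathbb R^b\to\{1,\dots,M\}$ such that $q(z)$ is uniform when $z\sim\mathcal N(0,I_b)$. Its centroids are $c_j=\mathbb E[z\mid q(z)=j]$. They sum to zero, and $\Sigma=M^{-1}\sum_jc_jc_j^T\preceq I_b$.

**Lemma 3.1.** *For each $\varepsilon\in(0,1)$ there are $\delta\in(0,1)$ and a finite family of balanced quantizers, each computable in constant time, with the following property. For every $y\ge y_*$, some member satisfies*
$$\log M\le(1-\delta)by/2,\qquad\operatorname{tr}\Sigma\ge(1-\varepsilon)\,b\,(1-e^{-y}).$$

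The test is as follows.

(1) Put $K_0=\min\{p,\lfloor2\log N/y_*\rfloor\}$ and $y=2\log N/K_0$. Take the quantizer of Lemma 3.1, and put $L=\lfloor K_0/b\rfloor$ and $K=bL$.

(2) Draw a uniformly random $p\times K$ matrix $O$ with orthonormal columns, and compute each $O^TZ_i$.

(3) Cut $O^TZ_i$ into $L$ blocks and quantize each block. This gives observation $i$ a *word* in $\{1,\dots,M\}^L$.

(4) Reserve $\lfloor N/M^L\rfloor$ places for each word. The score $S_j\in\mathbb R^K$ of such a place is the concatenation of the word's centroids. The remaining places have score zero.

(5) Put each observation in a place of its own word while one is free. Put the leftover observations in the leftover places. This defines $\pi$.

(6) Reject for large values of $|\sum_jS_j\sigma_{\pi(j)}|^2$.

### 3.2 A Fast Rank Test for Arbitrary Dimension

When $p>N$, we take the directions from the data.

(1) Put $K=\min\{p,\lfloor\frac14\log_2N\rfloor\}$, $m=\lfloor\alpha N/(48\cdot2^K)\rfloor$ and $n_0=m2^K$. Give places $1,\dots,n_0$ scores $S_j$ that run $m$ times through $\{\pm1\}^K$. Do the same for places $n_0+1,\dots,2n_0$.

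(2) Put $\pi(j)=j$ for $j\le n_0$. If $p\le N$, draw $O$ as in Section 3.1. If $p>N$, obtain $O$ by Gram–Schmidt from the columns of $n_0^{-1/2}\sum_{j\le n_0}Z_jS_j^T$, completing it arbitrarily in case of rank deficiency.

(3) For $n_0<i\le3n_0$, put observation $i$ in a free place of the second group with score $\operatorname{sign}(O^TZ_i)$, if there is one. Fill any vacancies in that group with unused observations from the same range. All other observations go last.

(4) Compute
$$U=n_0^{-1/2}\sum_{j\le n_0}S_j\sigma_{\pi(j)},\qquad V=n_0^{-1/2}\sum_{n_0<j\le2n_0}S_j\sigma_{\pi(j)}.$$
Reject for large $|V|^2$ if $p\le N$, and for large $U^TV$ if $p>N$.

### 3.3 A Test Based on Sequential Ordering

The last test is not a rank test in the sense of Definition 2.1. It reveals the labels gradually, an idea used in interactive testing [13]. Fix an integer $L\ge2$ and put $m=\lfloor N/L\rfloor$.

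(1) Cut the first $mL$ observations into $L$ consecutive blocks.

(2) For $t=2,\dots,L$, let $v_t$ be the sum of $\sigma_iZ_i$ over the earlier blocks. Sort block $t$ by $v_t^TZ_i$, breaking ties by position. Let $\sigma_{t,1},\dots,\sigma_{t,m}$ be its sorted labels.

(3) Put $V_t=m^{-1/2}\sum_j\Phi^{-1}\big(j/(m+1)\big)\sigma_{t,j}$, and reject for large $\sum_t\sqrt{t-1}\,V_t$.

**Theorem 3.2.** *The null distributions of these three statistics do not depend on $F$. For fixed $\varepsilon$ and $\alpha$, the first two can be computed in $O(Np\log N)$ operations. The third can be computed in $O(Np+N\log N)$ operations.*

## 4 Theoretical Properties

### 4.1 The Optimal Rate in Every Dimension

**Theorem 4.1.** *For all $N$, $p$ and $\tau$, every level-$\alpha$ test with budget $B\ge N$ satisfies*
$$\operatorname{Pow}(\tau)\le\alpha+28\,\tau^2\min\Big\{\frac N{\sqrt p},\ \frac{\sqrt{(N+p)B}}p\Big\}+4e^{-N/4}.$$

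For rank tests the minimum equals $1/r_{N,p}$, where
$$r_{N,p}=\max\Big\{\frac{\sqrt p}{N},\ \frac{p}{\sqrt{N(N+p)\log N}}\Big\}.$$
This rate is attained.

**Theorem 4.2.** *There is a constant $C_\alpha$ such that, for every sequence $p=p_N$ and every fixed $C\ge C_\alpha$, the test of Section 3.2 satisfies $\liminf\operatorname{Pow}(\tau)\ge1-\alpha$ at $\tau^2=Cr_{N,p}$.*

When $p\ge N$, a rank test therefore needs $N\log N$ to be of order $p/\tau^4$. The energy test needs only $N^2$ to be of that order.

Substituting $\tau^2=O(\sqrt p/N)$ in Theorem 4.1 gives the following.

**Corollary 4.3.** *If $\Delta_N$ is bounded and $N\le B=o(N\min\{p,N\})$, then $\limsup\operatorname{Pow}(\tau)\le\alpha$. This applies to all rank tests when $p/\log N\to\infty$. It applies to all tests based on a $d$-nearest-neighbor graph or on $d$ spanning trees when $d=o(\min\{p,N\}/\log N)$.*

### 4.2 The Optimal Efficiency

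The function $g(y)=(1-e^{-y})^2$ is convex up to $\log2$ and concave afterwards. Its tangent at $y_*$ passes through the origin. Its least concave majorant on $[0,\infty)$ is therefore
$$\bar g(y)=\begin{cases}y\,g(y_*)/y_*,&y\le y_*,\\ g(y),&y\ge y_*.\end{cases}$$
Define $\operatorname{eff}(R,p)=\sqrt{\bar g(2R/p)}$. In particular,
$$\operatorname{eff}(\log N,p)=\begin{cases}1-N^{-2/p},&p\le(2/y_*)\log N,\\ 0.9025\ldots\times\sqrt{(\log N)/p},&p\ge(2/y_*)\log N,\end{cases}$$
where $2/y_*=1.5918\ldots$

**Theorem 4.4.** *Suppose $p\to\infty$ with $p\le N^\gamma$ for a fixed $\gamma<1/2$, and $R\to\infty$ with $R\le N^{1/5}$. If $\operatorname{eff}(R,p)\Delta_N\to\Delta<\infty$, then every sequence of level-$\alpha$ tests with budget $RN$ satisfies*
$$\limsup\operatorname{Pow}(\tau)\le\Phi(\Delta-z_\alpha).$$

Taking $R=\log N$ bounds all rank tests, and this bound is sharp.

**Theorem 4.5.** *Suppose $p\to\infty$ and $\operatorname{eff}(\log N,p)\Delta_N\to\Delta<\infty$. The test of Section 3.1 satisfies*
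$$\liminf\operatorname{Pow}(\tau)\ge\Phi\big((1-\varepsilon)\Delta-z_\alpha\big).$$

For comparison, consider the optimal transport test with a random normal grid, a version of the tests in [8]. It draws independent $\xi_1,\dots,\xi_N\sim\mathcal N(0,I_p)$ and chooses $\pi$ to minimize $\sum_j|\xi_j-Z_{\pi(j)}|^2$. It rejects when $|\sum_j\xi_j\sigma_{\pi(j)}|^2$ exceeds its null quantile given the grid.

**Theorem 4.6.** *Suppose $p\to\infty$, $p=O(\log N)$ and $\Delta_N$ is bounded. The optimal transport test has*
$$\operatorname{Pow}(\tau)=\Phi\big((1-N^{-2/p})\Delta_N-z_\alpha\big)+o(1).$$

### 4.3 Efficiency of the Sequential Ordering

**Proposition 4.7.** *Suppose $p\to\infty$, at any speed, and $\Delta_N\to\Delta<\infty$. The test of Section 3.3 has limiting power $\Phi(\sqrt{1-1/L}\,\Delta-z_\alpha)$.*

## 5 Numerical Values

The table evaluates the formulas of Section 4.2 at $N=10^6$. The entries are asymptotic approximations, not simulation results.

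| $p$ | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|
| Best rank test | 0.996 | 0.937 | 0.749 | 0.474 | 0.335 |
| Optimal transport test | 0.996 | 0.937 | 0.749 | 0.425 | 0.241 |

According to these formulas, an efficiency of $0.9$ requires about $10^{p/2}$ observations. The full efficiency given by fixed-dimension theory thus needs a sample size exponential in $p$.

## 6 Discussion

The efficiency formula has a simple reading. An ordering carries about $\log N$ nats per observation. Spread over $K$ coordinates, these retain a fraction $1-N^{-2/K}$ of the variance of each. Discarding the other coordinates costs a factor $\sqrt{K/p}$. The function $\operatorname{eff}(\log N,p)$ is the largest product of the two factors over $K\le p$. Theorem 4.4 shows that no other use of the ordering does better.

Our power bounds extend to any class of alternatives that contains the normal shifts. The tests of Section 3 have exact level for every $F$. However, they are tuned to standardized data, and we analyze their power only in the normal model with equal sample sizes. For $p$ of order $\sqrt N$ or larger we determine the optimal rate, but not the optimal constant.

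## 7 Conclusion

In growing dimension, rank tests can be fully efficient only when $p=o(\log N)$. They can keep positive efficiency only when $p=O(\log N)$. Their optimal rate is attainable in near-linear time for every $p$, and so is their optimal efficiency, up to $\varepsilon$, in the range of Theorem 4.4. To do better with a fixed statistic of the ordered labels, the ordering must use the labels.

## A Proofs

Put $s=N\tau^2/p$, so that $\Delta_N=s\sqrt{p/2}$. Let $P_0$, $P_\tau$ and $P_1$ be the laws of $(\sigma,Z)$ when $\mu$ is respectively zero, uniform on the sphere of radius $\tau$, and $\mathcal N(0,(s/N)I_p)$. Note that $\operatorname{Pow}(\tau)$ is at most the power under $P_\tau$. We write $\mathbb E_\sigma$ for the uniform average over $\mathcal L_N$, and TV for total variation distance. With $H=I-\mathbf 1\mathbf 1^T/N$, put
$$Q(Z)=\frac{s}{N(1+s)}HZZ^TH.$$

We will use a *paired construction* of the data. Give rows $2i-1$ and $2i$ the labels $\eta_i$ and $-\eta_i$, for independent fair signs $\eta_i$, and then shuffle the rows. Before shuffling, the normalized differences are
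$$D_i=(Z_{2i-1}-Z_{2i})/\sqrt2=\sqrt2\,\eta_i\mu+\text{standard normal noise}.$$
The normalized sums are standard normal and independent of $(\eta,\mu,D)$.

**Lemma A.1.**

*(a) $\operatorname{TV}(P_\tau,P_1)\le s/2$.*

*(b) $dP_1/dP_0=(1+s)^{-p/2}\exp(\sigma^TQ(Z)\sigma/2)$. For $s<1$, its second moment is $(1-s^2)^{-p/2}$.*

*(c) If $s^2\le1/2$ and $ps^2\le N/8$, the laws of $D$ under $P_0$ and $P_1$ are within $s\sqrt{p/N}$ in TV. The same holds for $Z$.*

*Proof.* (a) Given $\sigma$, the vector $Z^T\sigma/\sqrt N$ is sufficient for $\mu$, and it is rotation invariant under both priors. Its squared norm is noncentral $\chi^2_p(\lambda)$, with $\lambda=sp$ under $P_\tau$ and $\lambda\sim s\chi^2_p$ under $P_1$.

The law $\chi^2_p(\lambda)$ is a Poisson$(\lambda/2)$ mixture of the laws $\chi^2_{p+2j}$. Also
$$\operatorname{TV}(\chi^2_d,\chi^2_{d+2})=\tfrac12\mathbb E|\chi^2_d/d-1|\le(2d)^{-1/2}.$$
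Coupling the Poisson variables gives the bound $\frac12\mathbb E|s\chi^2_p-sp|/\sqrt{2p}\le s/2$.

(b) Integrate $\exp(\sigma^TZ\mu-N|\mu|^2/2)$ against the prior. The second moment is $\mathbb Ee^{N\mu^T\mu'}$ for two independent draws $\mu,\mu'$ from the prior.

(c) Similarly, the likelihood ratio of $D$ has second moment $\mathbb E(1-s^2\rho^2)^{-p/2}$, where $\rho=\eta^T\eta'/n$ for independent sign vectors. Since $\sqrt n\rho$ is subgaussian with variance proxy one, this is at most
$$\mathbb Ee^{ps^2\rho^2}\le(1-4ps^2/N)^{-1/2}\le1+4ps^2/N.$$
The claim for $D$ follows from $\operatorname{TV}\le\frac12\sqrt{\chi^2}$. The matrix $Z$ is a function of $D$, the sums and the shuffle. □

### A.1 Proof of Proposition 2.3

Work under $P_0$. A distance $d$ between two observations satisfies
$$d=\sqrt{2p}+\frac{d^2-2p}{2\sqrt{2p}}-\frac{(d-\sqrt{2p})^2}{2\sqrt{2p}}.$$
The last term has second moment $O(1/p)$. Its contribution to $\mathcal E_N$ is a degenerate U-statistic, hence $O_P(1/(N\sqrt p))$. Constants cancel in $\mathcal E_N$. The kernel $d^2$ contributes $2|\bar X-\bar Y|^2-2(t_X+t_Y)/n$, where the traces $t_X,t_Y$ of the sample covariances are $p+O_P(\sqrt{p/N})$.

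With $\chi=N|\bar X-\bar Y|^2/4$, we obtain
$$N\mathcal E_N/4=(\chi-p)/\sqrt{2p}+o_P(1).$$
Since $s^2p$ is bounded and $s\to0$, Lemma A.1(a,b) shows that this also holds under $P_\tau$. There $\chi\sim\chi^2_p(N\tau^2)$, so $N\mathcal E_N/4$ tends to $\mathcal N(\Delta,1)$. By rotation invariance the power does not depend on the direction of $\mu$. Optimality follows because $dP_\tau/dP_0$ is increasing in $\chi$. □

### A.2 Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* We use the Gaussian rate–distortion theorem [26, Chapter 10]. For fixed $y_0>0$ and $b\to\infty$, there are codebooks in $\mathbb R^b$ with $M_0\le e^{by_0/2}$ points whose mean squared error for $z\sim\mathcal N(0,I_b)$ is at most $b(e^{-y_0}+o(1))$.

Divide $[0,1]$ into intervals whose lengths are the probabilities of the Voronoi cells. Draw $u$ uniformly from the interval of the cell containing $z$. Put $M=bM_0$ and $q(z)=\lceil Mu\rceil$. This quantizer is balanced. It determines the cell except on an event of probability at most $1/b$. Decoding as zero on that event adds at most $\sqrt{\mathbb E|z|^4/b}=o(b)$ to the error. The centroids form the best decoder, and their error is $b-\operatorname{tr}\Sigma$. Thus
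$$\log M\le by_0/2+\log b,\qquad\operatorname{tr}\Sigma\ge b(1-e^{-y_0}-o(1)).$$

Let $\delta=\varepsilon/8$. Let $y_0$ range over $y_*(1-2\delta)^{1-j}$, $j=0,1,\dots$, stopping once $e^{-y_0}\le\varepsilon/2$. Given $y\ge y_*$, take the largest $y_0\le(1-2\delta)y$. Either it is the last one, or $y_0\ge(1-\varepsilon/2)y$. In both cases $1-e^{-y_0}\ge(1-\varepsilon/2)(1-e^{-y})$. A large fixed $b$ now gives both claims. □

*Proof of Theorem 3.2.* The first two tests are rank tests with deterministic scores. For the third, fix $Z$. The map from $\sigma$ to the sorted labels can be inverted block by block, so it is a bijection of $\mathcal L_N$ and preserves the uniform law.

In the first two tests, constructing $O$ and projecting cost $O(NpK)$. Quantization and placement cost $O(NK)$, and $K=O(\log N)$. The third test needs running sums, $N$ inner products and sorting. □

### A.3 Proof of Theorem 4.1

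If $s\sqrt p\le1/2$, Lemma A.1(a,b) gives $\operatorname{TV}(P_\tau,P_0)\le2s\sqrt p=2N\tau^2/\sqrt p$. Otherwise the bound with $N/\sqrt p$ is trivial.

For the other bound put $\varepsilon=s\sqrt{(N+p)B}/N$. We may assume $\varepsilon\le1/28$. Since $B\ge N$, both $s$ and $s\sqrt{p/N}$ are at most $\varepsilon$.

*Step 1: a Lipschitz property.* For symmetric $J$, let $\nu_J$ be the law on $\{\pm1\}^n$ proportional to $\exp(\eta^TJ\eta/2)$. Theorem 1 of [14] states that, if $0\preceq J\prec I$, then for every function $f$,
$$(1-\|J\|)\operatorname{Var}_{\nu_J}f\le\sum_i\mathbb E_{\nu_J}\operatorname{Var}(f\mid\eta_j,\ j\ne i).$$
Adding $I/4$ to $J$ does not change $\nu_J$. So whenever $\|J\|\le1/4$, the variance is at most twice the sum on the right.

By symmetry $\eta$ has mean zero, and therefore $\mathbb E(a^T\eta)^2\le2|a|^2$. For symmetric $A$ with zero diagonal, we deduce
$$\operatorname{Var}(\eta^TA\eta)\le8\,\mathbb E|A\eta|^2\le16\|A\|_F^2.$$
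A diagonal contributes only a constant, so the bound $16\|A\|_F^2$ holds for all symmetric $A$.

If $0\le\varphi\le1$, the derivative of $\int\varphi\,d\nu_J$ in direction $A$ is $\frac12\operatorname{Cov}(\varphi,\eta^TA\eta)$. Its absolute value is at most $\|A\|_F$. Thus $J\mapsto\int\varphi\,d\nu_J$ is 1-Lipschitz in Frobenius norm on the convex set $\{\|J\|\le1/4\}$.

*Step 2: concentration.* Use the paired construction, and condition on the sums, the shuffle and $\omega$. Now $W$ is a function of $D$, and for each value $w$ the test is a function $\varphi_w(\eta)$. Let $\alpha_w$ be its uniform average.

Under $P_1$ the law of $\eta$ given $D$ is $\nu_{J(D)}$, where
$$J(D)=\frac{s}{n(1+s)}(DD^T-pI).$$
Put $f_w(D)=\int\varphi_w\,d\nu_{J(D)}$. The null law of $D$ is invariant under sign changes of rows. Hence the null average of $\nu_{J(D)}$ is uniform, and $\mathbb E_0f_w=\alpha_w$.

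Let $\mathcal D$ be the set on which all eigenvalues of $DD^T$ lie between $(\sqrt p-2\sqrt n)_+^2$ and $(\sqrt p+2\sqrt n)^2$. The Gaussian singular value bounds [10, Theorem II.13] give $P_0(\mathcal D^c)\le2e^{-n/2}$. On $\mathcal D$,
$$\|J(D)\|\le4s(1+\sqrt{p/n})\le7\varepsilon\le1/4.$$
Moreover, $\|DD^T-D'D'^T\|_F\le(\|D\|+\|D'\|)\|D-D'\|_F$. So each $f_w$ is $\lambda$-Lipschitz on $\mathcal D$, with $\lambda=7s\sqrt{N+p}/N$.

Extend $f_w$ from $\mathcal D$ to a $\lambda$-Lipschitz function $\tilde f_w$ with values in $[0,1]$. Gaussian concentration and the subgaussian maximal inequality give
$$\mathbb E_0\max_w(\tilde f_w-\mathbb E_0\tilde f_w)\le\lambda\sqrt{2B}\le10\varepsilon.$$
Therefore $\mathbb E_0f_W(D)\le\mathbb E_0\alpha_W+10\varepsilon+4e^{-n/2}$.

*Step 3: conclusion.* Remove the conditioning. Then $\mathbb E_0\alpha_W$ is the size of the test, and $\mathbb E_1f_W(D)$ is its power under $P_1$. Lemma A.1(a,c) gives $\operatorname{Pow}(\tau)\le\alpha+12\varepsilon+4e^{-N/4}$. □

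### A.4 Proof of Theorem 4.2

The statistic uses only the first $3n_0\le\alpha N/16$ observations. Drawing $k$ items from an urn of $N$ items of two types, with or without replacement, gives laws within $2k/N$ in TV [11, Theorem 4]. We may therefore treat these labels as independent fair signs, at a cost of $\alpha/8$ in any probability.

Under the null, $|V|^2$ then has mean $K$ and variance at most $2K$, while $U^TV$ has mean zero and variance $K$. By Chebyshev's inequality, the exact critical values are at most $K+2\sqrt{K/\alpha}$ and $2\sqrt{K/\alpha}$.

Under the alternative, condition on $O$ and on the first $n_0$ labeled observations. Put $\theta=O^T\mu$. We check below that $|\theta|^2=O_P(\sqrt K/N)$.

Let $t_a=2\Phi(\theta_a)-1$, so that $\|t\|_1=O_P(K/\sqrt N)$. Given its label $\sigma_i$, an observation has sign vector $w$ with probability $2^{-K}\prod_a(1+\sigma_iw_at_a)$. So every $w$ has probability $(1+o_P(1))2^{-K}$, and the mean label given $w$ is $w^Tt+O(\|t\|_1^3)$.

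By Chernoff's bound there are no vacancies, with probability tending to one. Given all the sign vectors, the labels in the second group of places are independent. Conditionally, therefore,
$$\bar V:=\mathbb EV=\sqrt{2n_0/\pi}\;\theta+o_P(1),\qquad\operatorname{Cov}V\preceq I.$$
Also $|V-\bar V|^2$ has mean $K-o_P(1)$ and variance at most $2K+16K^2/n_0$. Below, $c_\alpha$ and $C'_\alpha$ denote positive constants that depend only on $\alpha$.

*The case $p\le N$.* Here $r_{N,p}\asymp p/(N\sqrt K)$. The ratio $|\theta|^2/\tau^2$ is distributed as the share of the first $K$ coordinates in the squared norm of a standard normal vector. With probability at least $1-\alpha/8$, it lies between $c_\alpha K/p$ and $C'_\alpha K/p$. It is also $O_P(K/p)$, which gives the claimed bound on $\theta$. On this event $|\bar V|^2\ge c_\alpha C\sqrt K-o_P(1)$.

By Chebyshev's inequality,
$$|V|^2\ge K+|\bar V|^2-C'_\alpha(|\bar V|+\sqrt K)$$
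with conditional probability at least $1-\alpha/8$. For large $C$ this exceeds the critical value.

*The case $p>N$.* Here $K\asymp\log N$ and $\tau^4\asymp C^2p/(NK)$, so $\tau$ is at least a constant times $K^{-1/4}$. The matrix in step (2) is $A=\mu U^T+\Xi$, where $\Xi$ is standard normal and independent of $U$. We have $|U|^2=(1+o_P(1))K$ and $\|A^TA/p-I\|_F=O_P(K/\sqrt N)$. The Cholesky factor of $A^TA/p$ is then equally close to $I$, so
$$\theta=p^{-1/2}(I+E)(\tau^2U+\tau\zeta),\qquad\|E\|=O_P(K/\sqrt N),$$
where $\zeta=\Xi^T\mu/\tau$ is standard normal and independent of $U$.

It follows that $|\theta|^2=O_P(\sqrt K/N)$ and $U^T\theta=(1+o_P(1))\tau^2K/\sqrt p$. With probability tending to one, $U^TV$ therefore has conditional mean at least $c_\alpha C\sqrt K$ and conditional variance at most $2K$. Chebyshev's inequality finishes the proof. □

### A.5 Proof of Theorem 4.4

We need three lemmas. The first compares the labels with Gaussian variables. Write $\mathcal M(Q)=\mathbb E_\sigma\exp(\sigma^TQ\sigma/2)$.

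**Lemma A.2.** *Fix $c>0$. Uniformly over $Q\succeq0$ with $Q\mathbf 1=0$, $\|Q\|\le1/2$ and $\max_iQ_{ii}\le N^{-1/2-c}$,*
$$\mathcal M(Q)=(1+o(1))\det(I-Q)^{-1/2}.$$

*Proof.* Write $e^{\sigma^TQ\sigma/2}$ as a Gaussian average of $e^{\sigma^Th}$, and tilt that Gaussian by $e^{|h|^2/2}$. This gives
$$\mathcal M(Q)=\det(I-Q)^{-1/2}\,\mathbb E\,r(h),\qquad h\sim\mathcal N\big(0,Q(I-Q)^{-1}\big),$$
where
$$r(h)=e^{-|h|^2/2}\,\mathbb E_\sigma e^{\sigma^Th}=\Big(\prod_ie^{-h_i^2/2}\cosh h_i\Big)\frac{a(h)}{a(0)}.$$
Here $a(h)$ is the probability that independent signs with means $\tanh h_i$ sum to zero.

Always $r(h)\le1/a(0)\le N+1$. Outside an event of probability $2N\exp(-N^{c/2}/4)$, we have $\max_i|h_i|\le N^{-1/4-c/4}$. In that case the product is $1+O(N^{-c})$. Since $\sum_ih_i=0$, the number of plus signs has mean $n+O(N^{1/4})$ and variance $(1+o(1))N/4$.

The local limit theorem [19] says that a sum of independent Bernoulli variables with variance $v$ has point probabilities within $O(1/v)$ of the matching normal density, with an absolute constant. Hence $a(h)/a(0)\to1$ uniformly. □

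For a fixed subspace $E\subset\mathbb R^N$ with orthogonal projection $P_E$, let $x_1,\dots,x_p$ be the eigenvalues of $(Z^TZ)^{-1}Z^TP_EZ$. Put $y_j=-\log(1-x_j)$.

**Lemma A.3.** *If $k=\dim E$ is even and $k+p<N$, then*
$$\log\mathbb E_0\exp\Big(\frac{N-k-p}2\sum_jy_j\Big)\le\frac{pk}2\log N.$$

*Proof.* Wilks' statistic $\prod_j(1-x_j)$ is distributed as a product of independent Beta$(a_j,k/2)$ variables, with $a_j=(N-k-j+1)/2$ [3, Section 8.4]. For $t=(N-k-p)/2$, the moment of order $-t$ of the $j$th factor is
$$\prod_{i=0}^{k/2-1}\frac{a_j+i}{a_j-t+i}\le N^{k/2}.\qquad\square$$

Fix $\gamma'\in(\gamma,1/2)$ and let
$$\mathcal G=\Big\{Z:\ \|Z\|\le\sqrt N+2N^{1/4},\ \max_i|Z_i|^2\le N^{\gamma'}\Big\}.$$
Then $P_0(\mathcal G)\to1$. The next lemma bounds the mean Gram matrix in terms of relative entropy.

**Lemma A.4.** *Uniformly over laws $\nu$ on $\mathcal G$ with $\operatorname{KL}(\nu\|P_0)\le N\kappa$,*
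$$\frac1N\|\mathbb E_\nu ZZ^T\|_F\le(1+o(1))\sqrt{p\,\bar g\big(2(\kappa+1)/p\big)}+4\kappa N^{-1/4}+o(1).$$

*Proof.* Let $A\succeq0$ be $\mathbb E_\nu ZZ^T$ scaled to unit Frobenius norm. We must bound $\mathbb E_\nu\langle A,ZZ^T\rangle$. Take an even $k\in[\sqrt N,\sqrt N+2)$, and let $E$ be spanned by the top $k$ eigenvectors of $A$. Write $A=A_1+A_2$ with $A_1=P_EAP_E$. We twice use the entropy inequality
$$\mathbb E_\nu f\le N\kappa+\log\mathbb E_0e^f.$$

First, $\|A_2\|\le k^{-1/2}$ and $\operatorname{tr}A_2\le\sqrt N$. For $t=\sqrt k/4$,
$$\log\mathbb E_0e^{t\langle A_2,ZZ^T\rangle}=-\frac p2\log\det(I-2tA_2)\le p(t\sqrt N+2t^2).$$
Hence $\mathbb E_\nu\langle A_2,ZZ^T\rangle\le4\kappa N^{3/4}+o(N)$.

Second, on $\mathcal G$ the matrix $ZZ^T$ is at most $(1+o(1))N$ times the projection onto the column space of $Z$. So
$$\langle A_1,ZZ^T\rangle\le(1+o(1))N\Big(\sum_jx_j^2\Big)^{1/2},\qquad x_j^2=g(y_j).$$
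Since $pk\log N=o(N)$, Lemma A.3 gives $\mathbb E_\nu\sum_jy_j\le(2+o(1))(\kappa+1)$. Apply Jensen's inequality to the square root and to $\bar g$. Finally use $\bar g(cy)\le c\,\bar g(y)$ for $c\ge1$. □

We also use the following fact:
$$\mathbb Ee^{tY_N}\to e^{at+vt^2/2}\ \text{ for all }t\ge0\quad\Longrightarrow\quad Y_N\xrightarrow{D}\mathcal N(a,v).\tag{A.1}$$
Indeed, the laws tilted by $e^y$ have moment generating functions that converge near zero, so they converge weakly. Undoing the tilt gives vague convergence to a probability law, hence weak convergence.

*Proof of Theorem 4.4.* We have $p\,\bar g(2R/p)\asymp\min\{p,R\}\to\infty$ and $s\sqrt{p\,\bar g(2R/p)}\to\sqrt2\Delta$. Thus $s\to0$.

By Lemma A.1(b), the density of $\sigma$ given $Z$ under $P_1$ is
$$\ell_Z(\sigma)=e^{\sigma^TQ(Z)\sigma/2}/\mathcal M(Q(Z)).$$
Let $\Psi(a)=\Phi(\Phi^{-1}(a)+\Delta)$, a continuous, increasing and concave function on $[0,1]$. Fix $\varepsilon>0$.

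**Claim.** For all large $N$ and every $\varphi:\mathcal L_N\to[0,1]$, the set
$$\mathcal Z_\varphi=\{Z\in\mathcal G:\ \mathbb E_\sigma[\varphi\ell_Z]>\Psi(\mathbb E_\sigma\varphi)+\varepsilon\}$$
has $P_0$-probability less than $e^{-(R+1)N}$.

The claim implies the theorem. For each $\omega$, take a union bound over the at most $e^{RN}$ functions $\varphi(\cdot,w,\omega)$. Lemma A.1(a,c) and Jensen's inequality then give
$$\operatorname{Pow}(\tau)\le\mathbb E_0\Psi\big(\mathbb E_\sigma\varphi(\sigma,W,\omega)\big)+\varepsilon+o(1)\le\Psi(\alpha)+\varepsilon+o(1).$$

Suppose that the claim fails along a subsequence, with sets $\mathcal Z=\mathcal Z_\varphi$. We may assume $\mathbb E_\sigma\varphi\to a$. We construct a law on $\mathcal Z$ under which the average of $\ell_Z$ behaves like the likelihood ratio of a normal shift of size at most $\Delta$.

Put $T=Q(Z)(I-Q(Z))^{-1}$. Uniformly on $\mathcal G$, for large $N$,
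$$0\preceq T\preceq(1+o(1))Q(Z),\quad T\mathbf 1=0,\quad\|T\|\to0,\quad\max_iT_{ii}=O(N^{\gamma'-1}),\quad\|T\|_F^2\le p.\tag{A.2}$$

*Step 1: a law under which $T$ is concentrated.* This step is in the spirit of the low-entropy decompositions of [27]. For symmetric $\Theta$, let
$$\psi(\Theta)=\log\mathbb E_0[1_{\mathcal Z}e^{\langle\Theta,T\rangle}].$$
Since $T$ is bounded, $\psi(\Theta)-\|\Theta\|_F^2/(2N)$ has a maximizer $\Theta$. Let $\nu$ have density $1_{\mathcal Z}e^{\langle\Theta,T\rangle-\psi(\Theta)}$, and put $\bar T=\mathbb E_\nu T$.

Stationarity gives $\bar T=\Theta/N$. Comparing $\Theta$ with $\Theta+A$ gives
$$\mathbb E_\nu e^{\langle A,T-\bar T\rangle}\le e^{\|A\|_F^2/(2N)}\quad\text{for all symmetric }A.\tag{A.3}$$
Put $x=\|\bar T\|_F$. Comparing $\Theta$ with zero gives
$$\operatorname{KL}(\nu\|P_0)=\langle\Theta,\bar T\rangle-\psi(\Theta)\le N(R+1+x^2/2).$$

*Step 2: the size of $\bar T$.* The Frobenius norm is monotone on positive semidefinite matrices. So (A.2) gives $x\le(1+o(1))(s/N)\|\mathbb E_\nu ZZ^T\|_F$.

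Apply Lemma A.4 with $\kappa=R+1+x^2/2$. Since $x\le\sqrt p=o(N^{1/4})$ and $R\le N^{1/5}$, we have $\kappa N^{-1/4}=o(1+x)$. Using $\bar g(cy)\le c\,\bar g(y)$ again,
$$x\le(\sqrt2\Delta+o(1))\sqrt{1+\frac{2+x^2/2}{R}}+o(1+x)\le\sqrt2\Delta+o(1+x),$$
where the last step uses $R\to\infty$. Along a further subsequence, $x\to\sqrt2\Delta'$ with $\Delta'\le\Delta$.

*Step 3: averaging the densities.* Put $\bar Q=\bar T(I+\bar T)^{-1}$ and $\bar\ell(\sigma)=e^{\sigma^T\bar Q\sigma/2}/\mathcal M(\bar Q)$.

Consider any two densities $\ell,\ell'$ among $\bar\ell$ and the $\ell_Z$ with $Z\in\mathcal G$. Denote their matrices by $Q,T$ and $Q',T'$. Then
$$I-Q-Q'=(I-Q)(I-TT')(I-Q').$$
By (A.2), Lemma A.2 applies to $Q$, $Q'$ and $Q+Q'$. Hence, uniformly,
$$\mathbb E_\sigma[\ell\ell']=(1+o(1))\det(I-TT')^{-1/2}.$$
The eigenvalues of $TT'$ are nonnegative and uniformly $o(1)$. The determinant factor therefore lies between $e^{\langle T,T'\rangle/2}$ and $e^{c_N\langle T,T'\rangle/2}$, for a deterministic $c_N\to1$.

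Applying (A.3) first in $T$ and then in $T'$ gives
$$\mathbb E_{\nu\otimes\nu}e^{c_N\langle T,T'\rangle/2}\le\exp\big(c_Nx^2/2+c_N^2p/(4N)\big)\to e^{\Delta'^2}.$$
Jensen's inequality gives $\mathbb E_\nu e^{\langle T,\bar T\rangle/2}\ge e^{x^2/2}$. Also $\mathbb E_\sigma\bar\ell^{\,2}\to e^{\Delta'^2}$. Expanding the square, we conclude that
$$\mathbb E_\sigma(\mathbb E_\nu\ell_Z-\bar\ell)^2\to0.$$

*Step 4: the limit.* For $Q\succeq0$ with $\|Q\|\le1/2$,
$$-\tfrac12\log\det(I-Q)=\tfrac12\operatorname{tr}Q+\tfrac14\|Q\|_F^2+O(\|Q\|\,\|Q\|_F^2).\tag{A.4}$$
Lemma A.2 now gives, for each $t\ge0$,
$$\mathbb E_\sigma\bar\ell^{\,t}=\mathcal M(t\bar Q)/\mathcal M(\bar Q)^t\to e^{t(t-1)\Delta'^2/2}.$$
By (A.1), $\log\bar\ell$ tends to $\mathcal N(-\Delta'^2/2,\Delta'^2)$.

For each $c>0$,
$$\mathbb E_\sigma[\varphi\bar\ell]\le c\,\mathbb E_\sigma\varphi+1-\mathbb E_\sigma\min\{\bar\ell,c\}.$$
Take the limit and then the infimum over $c$. This yields the Neyman–Pearson bound $\Phi(\Phi^{-1}(a)+\Delta')\le\Psi(a)$. By Step 3, $\limsup\mathbb E_\nu\mathbb E_\sigma[\varphi\ell_Z]\le\Psi(a)$. But $\nu$ is carried by $\mathcal Z$, so this average is at least $\Psi(a)+\varepsilon-o(1)$. The contradiction proves the claim. □

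### A.6 Proofs of Theorems 4.5 and 4.6

Let $S$ be the matrix with rows $S_j$, and $Z_\pi$ the matrix with rows $Z_{\pi(j)}$.

**Lemma A.5.** *Let the data have dimension $K\to\infty$, with $K=O(\log N)$ and $s\sqrt K$ bounded. Suppose the deterministic $N\times K$ matrix $S$ satisfies*
$$S^T\mathbf 1=0,\quad\|S^TS\|=O(N),\quad\|S^TS\|_F\asymp N\sqrt K,\quad\max_j|S_j|^2=O(\log N).$$
*For any ordering $\pi(Z,\omega)$, the test based on $|\sum_jS_j\sigma_{\pi(j)}|^2$ has power under $P_\tau$ equal to*
$$\mathbb E_0\,\Phi\Big(\frac{s\,\|S^TZ_\pi\|_F^2}{\sqrt2\,N\|S^TS\|_F}-z_\alpha\Big)+o(1).$$

*Proof.* By Lemma A.1(a,c), we may draw $Z$ from $P_0$ and then $\sigma$ from $\ell_Z$. With probability tending to one, $\|Z\|^2\le2N$ and $\max_i|Z_i|^2=O(\log N)$. Fix such a $Z$, and fix $\omega$.

Put $Q=Q(Z_\pi)$ and $A=\sqrt2\,SS^T/\|S^TS\|_F$. Both matrices annihilate $\mathbf 1$. Both have bounded Frobenius norm, operator norm $o(1)$ and diagonal entries $O(\log N/N)$. Also $\|A\|_F^2=2$.

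The test rejects for large $Y=(\sigma_\pi^TA\sigma_\pi-\operatorname{tr}A)/2$. By Lemma A.2 and (A.4), for $t\ge0$,
$$\mathbb E_\sigma[\ell_Ze^{tY}]=\frac{\mathcal M(Q+tA)}{\mathcal M(Q)}e^{-t\operatorname{tr}A/2}=\exp\big(t\langle Q,A\rangle/2+t^2/2+o(1)\big).$$
By (A.1), $Y-\langle Q,A\rangle/2$ tends to $\mathcal N(0,1)$ along every sequence of such $Z$ and $\omega$. The case $Q=0$ shows that the exact critical value tends to $z_\alpha$. Finally, $\langle Q,A\rangle/2$ is bounded and equals the displayed ratio divided by $1+s$. □

*Proof of Theorem 4.5.* We have $K\sim K_0\to\infty$ and
$$\sqrt p\,\operatorname{eff}(\log N,p)\sim\sqrt K(1-e^{-y}).$$
In particular $s\sqrt K$ is bounded. The projected mean $O^T\mu$ has a uniform direction, independent of its length, and $N|O^T\mu|^2/K=s(1+o_P(1))$. After conditioning on this length, we may work in dimension $K$ with $s$ changed by a factor $1+o(1)$. Let $Z$ now denote the projected data.

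Put $\Gamma=I_L\otimes\Sigma$. Since $M^L\le N^{1-\delta}$, we have $S^T\mathbf 1=0$ and $S^TS=(1-o(1))N\Gamma$. Also $|S_j|^2=O(K)$, $\|\Gamma\|\le1$ and
$$\|\Gamma\|_F\ge\sqrt{L/b}\,\operatorname{tr}\Sigma\ge(1-\varepsilon)\sqrt K(1-e^{-y}).$$
So Lemma A.5 applies.

Under $P_0$ the words are independent and uniform. If $\hat S_i$ is the score of the word of observation $i$, then $\mathbb E_0\hat S_iZ_i^T=\Gamma$. The average of these $N$ matrices is within $O_P(K/\sqrt N)$ of $\Gamma$ in Frobenius norm.

The expected number of leftover observations is at most
$$M^L\big(\sqrt{N/M^L}+1\big)\le2N^{1-\delta/2}.$$
With probability tending to one, each of them changes $S^TZ_\pi$ by $O(\log N)$ in Frobenius norm. Hence $\|S^TZ_\pi/N-\Gamma\|_F\to0$ in probability. The ratio in Lemma A.5 is therefore
$$(1+o_P(1))\,s\|\Gamma\|_F/\sqrt2\ge(1-\varepsilon)\Delta-o_P(1).\qquad\square$$

*Proof of Theorem 4.6.* The power does not depend on the direction of $\mu$. Replacing $\xi_j$ by $S_j=\xi_j-\bar\xi$ changes neither $\pi$ nor the statistic. With probability tending to one, $\|S^TS/N-I\|=o(1)$ and Lemma A.5 applies given the grid. Its ratio is $(1+o_P(1))\Delta_N\|S^TZ_\pi\|_F^2/(N^2p)$.

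Passing to a subsequence, assume $1-N^{-2/p}\to\rho^2$ with $0<\rho\le1$. It suffices to show that $\|S^TZ_\pi\|_F^2/(N^2p)\to\rho^2$ in $P_0$-probability.

For the upper bound, enlarge the column space of $S$ to a space $E$ of even dimension at most $p+1$. Apply Lemma A.3, Markov's inequality and a union bound over all $N!$ permutations. With probability tending to one, $\sum_jy_j\le(2+o(1))\log N$ for every $Z_\pi$. Concavity of $1-e^{-y}$ then gives
$$\|S^TZ_\pi\|_F^2\le\|S\|^2\|Z\|^2\sum_jx_j\le(\rho^2+o_P(1))N^2p.$$

For the lower bound, fix $0<r<\rho$. Join $\xi_j$ to $Z_i$ when the cosine of their angle is at least $r$. Each vertex has a binomial degree with success probability $(1-r^2)^{p/2}e^{o(p)}$, the measure of a spherical cap. The common mean degree exceeds a positive power of $N$. By Chernoff's bound, all degrees are within a factor $1+o_P(1)$ of it.

König's edge-coloring theorem splits the edges of a bipartite graph into as many matchings as its maximum degree. One of these matchings has $(1-o_P(1))N$ edges. Complete it to an assignment arbitrarily.

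Rescaling all vectors to length $\sqrt p$ changes the sum of assigned inner products by $o_P(Np)$. So does centering the grid. The optimal assignment therefore satisfies $\operatorname{tr}(S^TZ_\pi)\ge(r-o_P(1))Np$. Use $\|S^TZ_\pi\|_F^2\ge(\operatorname{tr}S^TZ_\pi)^2/p$ and let $r\uparrow\rho$. □

### A.7 Proof of Proposition 4.7

Condition on $\sigma$. Every block is asymptotically balanced, with probability tending to one. We have
$$v_t=m(t-1)\mu+\sqrt{m(t-1)}\,\zeta_t,$$
with $\zeta_t$ standard normal. Since $N\tau^2=O(\sqrt p)$, the projected mean $\theta_t=v_t^T\mu/|v_t|$ satisfies
$$\sqrt m\,\theta_t\xrightarrow{P}\sqrt{2(t-1)}\,\Delta/L.$$

Given the earlier blocks, the projections of block $t$ onto $v_t/|v_t|$ form two normal samples with unit variance and means $\pm\theta_t$. The classical normal-scores statistic $V_t$ is then asymptotically $\mathcal N(\sqrt m\,\theta_t,1)$ [25, Chapters 13–14]. These conditional limits do not depend on the earlier blocks, so the $V_t$ are asymptotically independent. Hence
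$$\frac{\sum_t\sqrt{t-1}\,V_t}{\sqrt{L(L-1)/2}}\xrightarrow{D}\mathcal N\big(\sqrt{1-1/L}\,\Delta,\ 1\big).$$
The case $\mu=0$ shows that the critical value of this ratio tends to $z_\alpha$. □
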